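# Honest confidence bands for the half derivative of a distribution function: exact adaptation up to the ratio √2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence bands on $[0,1]$ for the derivative of order $1/2$ of a distribution function, based on an i.i.d. sample whose density has a known upper bound. The band must have asymptotic coverage above $1/2$, uniformly over a Hölder ball of densities of smoothness $s>0$. It should be as narrow as possible on a ball of smoothness $r\ge s$. For balls of sufficiently large radii, we prove that it can have the asymptotic minimax width of the smoother ball, constant included, if and only if $2r+1\le\sqrt2\,(2s+1)$. Beyond this threshold we find the exact optimal constant for $2r+1\le 2(2s+1)$, and bounds for larger $r$. A single band, which does not depend on $r$ or on the radii, attains all the upper bounds.

## 1 Introduction

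Nonparametric statistics has long faced an asymmetry between estimation and inference. An estimator can adapt to the unknown smoothness of a curve, but a confidence band generally cannot. Low (1997) and Genovese and Wasserman (2008) showed that the order of its width is set by the roughest curves it has to cover. Armstrong and Kolesár (2018) gave sharp limits on adaptation for confidence intervals.

Positive results for bands therefore restrict the model. They assume a shape (Dümbgen, 2003), self-similarity (Giné and Nickl, 2010; Bull, 2012), or separation of the classes (Hoffmann and Nickl, 2011). For $L^2$ confidence balls no such restriction is needed, and the rate can adapt within a window of smoothness (Cai and Low, 2006; Robins and van der Vaart, 2006). For known smoothness and derivatives of integer order, exact uniform-norm constants were found by Donoho (1994) in white noise, and for the density itself by Korostelev and Nussbaum (1999).

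Fractional differentiation makes the order a continuous parameter of this question. Borla and Protopopescu (2010) estimated the derivative $F^{(\alpha)}$ of a distribution function and found a variance series that converges exactly when $\alpha>1/2$. For $\alpha<1/2$, Ostrovsky and Sirota (2014) obtained the rate $n^{-1/2}$. The remaining order, $\alpha=1/2$, is that of Abel's equation and of Wicksell's corpuscle problem. Estimation at a point was studied there by Groeneboom and Jongbloed (1995), Golubev and Levit (1998) and Enikeeva (2006).

We show that at this order bands can adapt over full Hölder balls with no first-order loss, and we determine exactly how far. The optimal width has order $(\log n)/\sqrt n$ for every smoothness. The smoothness enters through the leading constant, so adaptation has to be judged on that constant.

Several tools are borrowed. The choice of scale by successive tests follows Lepski (1990), and unbiased polynomials of high degree appear in Lepski, Nemirovski and Spokoiny (1999). Our bounds on maxima use the level-by-level reasoning of Derrida's (1985) energy model. The lower bound combines sparse mixtures (Ingster, 1997), signals along paths of a tree (Arias-Castro et al., 2008), vaguelettes (Donoho, 1995), and the generator form of Stein's method (Barbour, 1990).

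## 2 Confidence bands for the derivatives

Let $X_1,\dots,X_n$ be independent with distribution function $F$ and density $f$, and let $F_n$ be their empirical distribution function. Extending Maltz (1974), Borla and Protopopescu introduced

$$
F_n^{(\alpha)}(x,\delta)=\delta^{-\alpha}\sum_{l\ge0}(-1)^l\binom{\alpha}{l}F_n\big(x+(\alpha/2-l)\delta\big).
$$

For $\alpha>1/2$ they obtained the asymptotic variance $n^{-1}\delta^{1-2\alpha}f(x)\Gamma(2\alpha-1)/\Gamma(\alpha)^2$. Balancing a variance of this order against a bias of order $\delta^{s+1-\alpha}$ gives the rate exponent

$$
\frac{s+1-\alpha}{2s+1}=\frac12-\frac{\alpha-1/2}{2s+1}.
$$

For $\alpha>1/2$ the exponent increases with $s$, and Low's argument prevents a band from following this increase. At $\alpha=1/2$ the argument no longer decides the question.

Put $k(y)=(\pi y)^{-1/2}1_{\{y>0\}}$. For bounded $f$, the half derivative is $F^{(1/2)}=k*f$. Fix $M>0$ and a compact interval $U$ containing $[0,1]$ in its interior. With the usual Hölder norm, define

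$$
\Sigma(s,H)=\{f\text{ a density on }\mathbb R:\ f\le M,\ \|f\|_{C^s(U)}\le H\},\qquad \sigma_n=\sqrt{\frac{M}{\pi n}} .
$$

Fix also a smooth density $f_*\le M$ that equals $M$ near some point $x_*\in(0,1)$. A radius is called *large enough* if it exceeds the corresponding norm of $f_*$.

**Definition 1.** A band $B_n$ is a family of intervals $B_n(x)$, $x\in[0,1]$, computed from the sample and possibly randomized. Its radius $|B_n|$ is half the supremum of their lengths. It is *honest* over $\Sigma(s,H)$ at level $1-\gamma$ if

$$
\liminf_{n}\ \inf_{f\in\Sigma(s,H)}\mathbb P_f\big(F^{(1/2)}(x)\in B_n(x)\text{ for all }x\in[0,1]\big)\ge1-\gamma .
$$

**Definition 2.** For $r\ge s$, let $w^*(s,r)$ be the infimum of the numbers $w$ for which some such honest band satisfies

$$
\sup_{f\in\Sigma(s,H)\cap\Sigma(r,H')}\mathbb P_f\big(|B_n|>w\,\sigma_n\log n\big)\to0 .
$$

Thus $w^*(r,r)$ is the best constant available when the smoothness $r$ is known.

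**Theorem 1.** *Let $0<s\le r$ and $0<\gamma<1/2$, and let $H,H'$ be large enough. Put $a=1/(2r+1)$ and $b=1/(2s+1)$. Then*

$$
w^*(s,r)=
\begin{cases}
\sqrt2\,a, & 1\le b/a\le\sqrt2,\\[2pt]
(\sqrt2\,a+b)/2, & \sqrt2\le b/a\le2 .
\end{cases}
$$

*For $b/a>2$ we have $(\sqrt2\,a+b)/2\le w^*(s,r)\le(2+\sqrt2)b/4$. In particular,*

$$
w^*(s,r)=w^*(r,r)\quad\Longleftrightarrow\quad 2r+1\le\sqrt2\,(2s+1).
$$

*One band, depending only on $s$ and $M$, attains all these upper bounds. Its coverage tends to one uniformly over every $\Sigma(s,H)$.*

For example, a band that is honest over a ball of Lipschitz densities can be asymptotically optimal for all $1\le r\le(3\sqrt2-1)/2\approx1.62$ at once.

Throughout, $L=\log n$ and $\Lambda=L^{2/3}$. The constants $c,C$ and the $O(\cdot)$ terms are uniform over the class under consideration. We use the following facts about centered Gaussian vectors $V,V'$ in $\mathbb R^N$ and a fixed $\mu\in\mathbb R^N$.

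- **(G1)** If $\mathbb E(V_i-V_j)^2\le\mathbb E(V_i'-V_j')^2+\kappa$ for all $i,j$, then $\mathbb E\max(\mu_i+V_i)\le\mathbb E\max(\mu_i+V_i')+\sqrt{\kappa\log N}$. This follows from the Sudakov–Fernique inequality with equal means (Chatterjee, 2005), after adding independent $N(0,\kappa/2)$ variables to $V'$.
- **(G2)** A function of $V$ that is 1-Lipschitz for the maximum norm is sub-Gaussian about its mean, with variance factor $\max_i\operatorname{Var}V_i$.
- **(G3)** By Jensen's inequality, $\mathbb E\max(\mu_i+V_i)\le\log\sum_ie^{\mu_i}+\frac12\max_i\operatorname{Var}V_i$.
- **(G4)** If $\operatorname{Cov}(V_i,V_j)=\log N-\log\max(|i-j|,1)+O(1)$, then $\mathbb E\max V_i=(\sqrt2+o(1))\log N$ (Ding, Roy and Zeitouni, 2017, Theorem 1.2).

Sections 3 and 4 treat the bias and the covariance of our estimators. Section 5 constructs the band and proves its coverage, Section 6 bounds its width, and Section 7 proves the lower bound.

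## 3 Asymptotic bias

The estimator $F_n^{(1/2)}(x,\delta)$ is a kernel estimator whose kernel is a step function asymptotic to $k$. We use a smooth kernel of higher order instead. Choose $K\in C^\infty(\mathbb R)$ equal to $k$ outside $[-1,1]$, with $\int y^m(K-k)(y)\,dy=0$ for all integers $0\le m\le2s+1$. To obtain one, cut $k$ off near zero and add a test function with the missing moments.

A *level* is a nonnegative integer multiple of $\log2$, and $j^-=j-\log2$. Level $j$ corresponds to the smoothing parameter $\delta=e^{-j}$. The *$j$-cells* are the $e^j$ dyadic intervals of length $e^{-j}$ that partition $[0,1]$. In Sections 3–6, $u$ is the smallest level with $u\ge bL$, and we use the levels in $[u/2,u]$. Set

$$
K_j(y)=e^{j/2}K(e^jy),\qquad Y_j(x)=\frac1{n\sigma_n}\sum_{m=1}^nK_j(x-X_m),
$$

$$
g=F^{(1/2)}/\sigma_n,\qquad g_j=\mathbb EY_j,\qquad d_j=g_j-g_{j^-},\qquad h_{ij}=g_j-g_i .
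$$

On a $j$-cell $Q$ we use the Hilbert norm $\|\phi\|_Q^2=\int_Q(e^j\phi^2+e^{-j}\phi'^2)$. It satisfies $\sup_Q\phi^2\le2\|\phi\|_Q^2$.

**Lemma 1.** *Let $f\in\Sigma(r,H')$ with $0<r\le2s+1/2$. For large $n$ and every $j$-cell $Q$,*

$$
\sup_{[0,1]}|g_j-g|+\|d_j\|_Q\le C\sqrt n\,e^{-(r+1/2)j}.
$$

*Proof.* Since $k$ is homogeneous of degree $-1/2$,

$$
g_j(x)-g(x)=\sigma_n^{-1}e^{-j/2}\int(K-k)(y)\,f(x-e^{-j}y)\,dy .
$$

The Taylor polynomial of $f$ at $x$ integrates to zero, and the remainder is $O(e^{-rj})$. The functions $d_j$ and $e^{-j}d_j'$ have the same form, with $K-k$ replaced by $K-2^{-1/2}K(\cdot/2)$ and by its derivative. Both have compact support and the required vanishing moments. ∎

In particular, $g-g_u=O(1)$ on $\Sigma(s,H)$.

## 4 Asymptotic covariance

Write $\ell(x,x')=\log(1/|x-x'|)$ and $v=f/M\le1$.

**Lemma 2.** *Let $f\in\Sigma(s,H)$. On a suitable probability space there are jointly Gaussian centered processes $Z_j$, constant on $j$-cells, such that*

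$$
\operatorname{Cov}\big(Z_i(x),Z_j(x')\big)=v(x)\min\{i,j,\ell(x,x')\}+O(1). \tag{1}
$$

*With probability tending to one uniformly in $f$,*

$$
\max_j\ \sup_{[0,1]}|Y_j-g_j-Z_j|\le C\sqrt L . \tag{2}
$$

*Proof.* By Komlós, Major and Tusnády (1975), there is a Brownian bridge $\mathbb B$ with $\sup|\sqrt n(F_n-F)-\mathbb B\circ F|\le CL/\sqrt n$ with probability at least $1-1/n$. Put

$$
\tilde Z_j(x)=\sqrt{\pi/M}\int K_j'(x-y)\,\mathbb B(F(y))\,dy .
$$

On that event, integration by parts gives $|Y_j-g_j-\tilde Z_j|\le Ce^{u/2}L/\sqrt n=o(1)$.

Let $Z_j$ equal, on each $j$-cell, the value of $\tilde Z_j$ at the left endpoint. Since $K'\in L^2$, the increments of $\tilde Z_j$ have standard deviation at most $Ce^j|x-x'|$. Dudley's entropy bound, (G2) and a union bound over the $O(n)$ cells give (2).

The covariance of $\tilde Z_i(x)$ and $\tilde Z_j(x')$ is

$$
\frac\pi M\int K_i(x-y)K_j(x'-y)f(y)\,dy+O(1),
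$$

because $K_i*f$ and $K_j*f$ are bounded. Put $\rho=\max\{e^{-i},e^{-j},|x-x'|\}$. The bound $|K_j(y)|\le C\max(|y|,e^{-j})^{-1/2}$ shows that the region $|x-y|\le3\rho$ contributes $O(1)$. The integrand vanishes for $x-y<-3\rho$. For $x-y>3\rho$, the product of the kernels is

$$
\frac{1+O(\rho/(x-y))}{\pi(x-y)} .
$$

The part $x-y>1$ contributes $O(1)$, since $f$ is a density. On the rest, $f(y)=f(x)+O(|x-y|^{\min(s,1)})$. The covariance is therefore $v(x)\log(1/\rho)+O(1)$. Moving $x$ and $x'$ to the left endpoints of their cells changes this expression by $O(1)$, which proves (1). ∎

## 5 Coverage

The band is built from tests for bias at fine levels. The tests must ignore very small values of $d_j$ spread over all cells, while detecting moderate values in a few cells. We therefore estimate a high power of $\|d_j\|_Q$.

Let $q=\lceil\sqrt L\rceil$. Besides the main sample we use $2q$ independent auxiliary samples, each of Poisson size with mean $n/L$. Their total size is at most $4qn/L=o(n)$ with probability tending to one. They can thus be set aside from the observations without changing $\sigma_n\log n$ to first order. We continue to write $n$ for the size of the main sample.

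Let $\hat d_j^{(m)}(x)$ be the sum of $L(K_j-K_{j^-})(x-X)/(n\sigma_n)$ over the points $X$ of the $m$th auxiliary sample. For a $j$-cell $Q$ put

$$
T_Q=\prod_{m=1}^q\big\langle\hat d_j^{(2m-1)},\hat d_j^{(2m)}\big\rangle_Q,\qquad\text{so that}\qquad\mathbb ET_Q=\|d_j\|_Q^{2q}.
$$

For levels $i\le j$ and $\lambda\in\{1/\sqrt2,1\}$ define

$$
\omega_Q=\exp\Big(\lambda\sup_Q|Y_j-Y_i|\Big),\qquad \|\omega\|^2=\sum_Q\omega_Q^2,\qquad S=\sum_Q\omega_QT_Q,\qquad\beta=\frac j2+\lambda^2(j-i),
$$

where $Q$ ranges over the $j$-cells.

**Definition 3.** The test $(i,j,\lambda)$ is *passed* if $\|\omega\|\le e^{\beta+\Lambda}$ and $S\le e^{\beta+2\Lambda}$. The tests *above $t$* are those with $t\le i\le j\le u$ and $j>t$. Let $\hat t$ be the smallest level in $[u/2,u]$ such that all tests above it are passed. The level $u$ always qualifies.

Write $[y\pm z]$ for the interval with center $y$ and radius $z+L^{3/4}$. Put

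$$
I_0(x)=[Y_t(x)\pm\sqrt2\,t],\qquad I_1(x)=[Y_t(x)\pm u],\qquad I_2(x)=\Big[\frac{Y_t(x)+Y_u(x)}2\pm\Big(t+\frac{u-t}{\sqrt2}\Big)\Big].
$$

The band $\hat B_n(x)$ is $\sigma_n$ times the convex hull of $I_0(x)\cup(I_1(x)\cap I_2(x))$, taken at $t=\hat t$.

The interval $I_0$ will cover the points where the bias is negligible, and $I_1\cap I_2$ will cover the others.

**Lemma 3.** *Let $\bar S=\sum_Q\omega_Q\|d_j\|_Q^{2q}$. With probability tending to one uniformly over $\Sigma(s,H)$, every test satisfies*

$$
|S-\bar S|\le\bar S/2+e^{\Lambda/2}\|\omega\| . \tag{3}
$$

*Proof.* Put $\mu=\|d_j\|_Q^2$. Since $f\le M$, we have $\mathbb E\|\hat d_j^{(m)}\|_Q^2\le\mu+CL$. By Cauchy–Schwarz and independence,

$$
\operatorname{Var}T_Q\le(\mu+CL)^{2q}-\mu^{2q}.
$$

For large $n$ this is at most $L^{-4}\mu^{2q}$ if $\mu\ge L^6$, and at most $(2L^6)^{2q}\le e^{\Lambda/2}$ otherwise.

The auxiliary samples are Poisson processes, and $K_j-K_{j^-}$ is supported in an interval of length $O(e^{-j})$. Hence $T_Q$ and $T_{Q'}$ are independent when $Q$ and $Q'$ are more than a fixed number of cells apart. Given the main sample,

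$$
\operatorname{Var}S\le CL^{-4}\bar S^2+Ce^{\Lambda/2}\|\omega\|^2 .
$$

Chebyshev's inequality and a union bound over the $O(L^2)$ tests give (3). ∎

**Theorem 2.** *For every $H$, the coverage of $\hat B_n$ tends to one uniformly over $\Sigma(s,H)$.*

*Proof.* Call a $j$-cell *active* if $\|d_j\|_Q\ge1/L$, and let $A_j$ be the set of active $j$-cells. These sets are deterministic.

*Step 1: what the tests guarantee.* If (3) holds and a test is passed, then $\bar S\le4e^{\beta+2\Lambda}$. Since $4L^{2q}\le e^\Lambda$ for large $n$, it follows that

$$
\sum_{Q\in A_j}\omega_Q\le e^{\beta+3\Lambda}. \tag{4}
$$

For nonempty $A_j$ define the deterministic numbers

$$
\Phi^\pm(i,j,\lambda)=\mathbb E\log\sum_{Q\in A_j}\exp\Big(\lambda\sup_Q\big[\pm(h_{ij}+Z_j-Z_i)\big]\Big).
$$

By (G2), the logarithm is within $\Lambda$ of its mean, except with probability $2e^{-cL^{1/3}}$. Call a level $t\in[u/2,u]$ *admissible* if

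$$
\Phi^\pm(i,j,\lambda)\le j/2+\lambda^2(j-i)+5\Lambda \tag{5}
$$

for all tests above $t$ with $A_j\ne\emptyset$. By (2) and (4), $\hat t$ is admissible with probability tending to one. The case $i=j$ of (5) reads

$$
\log|A_i|\le i/2+5\Lambda\qquad(i>t). \tag{6}
$$

Admissibility is a deterministic property. So it suffices to prove that, with probability tending to one, the intervals of Definition 3 cover $g$ at all admissible levels simultaneously.

Fix an admissible $t$. Under (2) we bound each error by a Gaussian maximum, and then we bound the mean of that maximum. By (G2), all of these $O(L^3)$ maxima are within $\Lambda$ of their means with probability tending to one. Errors of order $\Lambda$ are absorbed by the margin $L^{3/4}$. We treat upper endpoints only, using $\Phi^+$. Lower endpoints are treated in the same way with $\Phi^-$.

Say that level $j$ is active at $x$ if the $j$-cell containing $x$ is active. The inactive levels contribute $O(1)$ in total to $\sum_j|d_j(x)|$.

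*Step 2: points with no active level in $(t,u]$.* At such points $g-Y_t=-Z_t+O(\sqrt L)$. The process $Z_t$ takes $e^t$ values, each with variance at most $t+O(1)$. Thus $\mathbb E\max(-Z_t)\le\sqrt2\,t+O(1)$, and $I_0$ covers these points.

Now consider the points whose first and last active levels in $(t,u]$ are $i$ and $j$. At these points,

$$
g-g_t=h_{tu}+O(1)=h_{tj}+O(1)=h_{i^-j}+O(1). \tag{7}
$$

*Step 3: the interval $I_1$.* Put $\mu_Q=\sup_Qh_{tj}$, and let $\xi_Q$ be the value of $Z_j-Z_t$ on $Q$. By (7),

$$
g-Y_t\le\max_{Q\in A_j}\big(\mu_Q-Z_t(Q)\big)+O(\sqrt L).
$$

Since $Z_t$ is constant on $t$-cells, we may keep only one $Q$ in each $t$-cell, one with the largest $\mu_Q$. Treat the even and the odd $t$-cells separately. Distinct retained cells $Q,Q'$ are then at distance at least $e^{-t}$. With $v_Q$ the value of $v$ at a point of $Q$, (1) gives

$$
\mathbb E\big(Z_t(Q)-Z_t(Q')\big)^2\le(v_Q+v_{Q'})t+O(1),\qquad
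\mathbb E(\xi_Q-\xi_{Q'})^2=(v_Q+v_{Q'})(j-t)+O(1).
$$

Let $\zeta_Q$ be new independent $N(0,2t-j)$ variables, which exist because $t\ge u/2$. As $v\le1$, the mean squared increments of $\xi+\zeta$ dominate those of $Z_t$ up to $O(1)$. By (G1), then (G3) conditionally on $\xi$, and then (5),

$$
\mathbb E\max\big(\mu_Q-Z_t(Q)\big)\le\Phi^+(t,j,1)+\frac{2t-j}2+O(\sqrt L)\le j+O(\Lambda).
$$

Since $j\le u$, the interval $I_1$ covers these points.

*Step 4: the interval $I_2$.* Now put

$$
\eta=\tfrac12(Z_t+Z_{i^-}),\qquad\xi=Z_j-Z_{i^-},\qquad\zeta=Z_u-Z_j,\qquad\mu_Q=\sup_Qh_{i^-j}.
$$

Then $\frac12(Z_t+Z_u)=\eta+\frac12(\xi+\zeta)$. By (7),

$$
g-\tfrac12(Y_t+Y_u)\le\max_{R\subset Q\subset P}\Big[-\eta_P+\tfrac12(\mu_Q-\xi_Q-\zeta_R)\Big]+O(\sqrt L), \tag{8}
$$

where $P\in A_i$, $Q\in A_j$ and $R$ is a $u$-cell.

By (1), all cross-covariances between $\eta$, $\xi$ and $\zeta$ are $O(1)$. By (G1), replacing the three processes by independent copies changes the expected maximum by $O(\sqrt L)$. We make this replacement and reverse their signs.

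For each $P$ occurring in (8), let $V_P=\max_{R\subset Q\subset P}\frac12(\mu_Q+\xi_Q+\zeta_R)$. For each $Q$,

$$
\mathbb E\max_{R\subset Q}e^{\zeta_R/\sqrt2}\le\Big(\sum_{R\subset Q}\mathbb Ee^{\sqrt2\zeta_R}\Big)^{1/2}\le Ce^{u-j}.
$$

Jensen's inequality given $\xi$, followed by (5), yields

$$
\mathbb E\log\sum_Pe^{\sqrt2V_P}\le\Phi^+(i^-,j,1/\sqrt2)+u-j+O(1)\le u-\frac i2+O(\Lambda).
$$

By Hölder's inequality and (6),

$$
\mathbb E\log\sum_Pe^{V_P}\le\Big(1-\frac1{\sqrt2}\Big)\frac i2+\frac1{\sqrt2}\Big(u-\frac i2\Big)+O(\Lambda)=\frac i2+\frac{u-i}{\sqrt2}+O(\Lambda).
$$

Finally, $\operatorname{Var}\eta_P\le(3t+i)/4+O(1)$. Applying (G3) conditionally on the $V_P$ gives

$$
\mathbb E\max_P(\eta_P+V_P)\le t+\frac58(i-t)+\frac{u-i}{\sqrt2}+O(\Lambda)\le t+\frac{u-t}{\sqrt2}+O(\Lambda),
$$

because $5/8<1/\sqrt2$. Hence $I_2$ also covers these points. ∎

## 6 Width and the choice of the smoothing parameter

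**Theorem 3.** *Let $r\ge s$ and $\bar a=\max(a,b/2)$. For all $H,H'$, with probability tending to one uniformly over $\Sigma(s,H)\cap\Sigma(r,H')$,*

$$
|\hat B_n|\le\Big(\max\Big\{\sqrt2\,\bar a,\ \frac{\sqrt2\,\bar a+b}2\Big\}+o(1)\Big)\sigma_n\log n .
$$

*Proof.* Ignore for a moment the margins $L^{3/4}$. Two points of $I_0$ are at distance at most $2\sqrt2\,t$. A point of $I_0$ and a point of $I_1$ are at distance at most $\sqrt2\,t+u$. Two points of $I_2$ are at distance at most $2t+\sqrt2(u-t)$, which is at most $\sqrt2\,t+u$ because $u\le2t$. Therefore

$$
|\hat B_n|\le\sigma_n\Big(\max\Big\{\sqrt2\,\hat t,\ \frac{\sqrt2\,\hat t+u}2\Big\}+L^{3/4}\Big).
$$

It remains to show that $\hat t\le\bar aL+O(\Lambda)$ with probability tending to one.

Hölder classes are nested up to a change of radius, so we may assume $r\le2s+1/2$, that is, $\bar a=a$. Let $t$ be the smallest level with $t\ge aL+\Lambda$. If $t\ge u$ there is nothing to prove. Otherwise consider a test above $t$. Lemma 1 gives $h_{ij}=O(1)$ and

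$$
\|d_j\|_Q^{2q}\le(Ce^{-\Lambda/2})^{2q}\le1/n,
$$

so that $\bar S\le\|\omega\|$. By (1),

$$
\mathbb E\sum_Qe^{2\lambda|Z_j(Q)-Z_i(Q)|}\le Ce^{j+2\lambda^2(j-i)}=Ce^{2\beta}.
$$

Markov's inequality and (2) show that $\|\omega\|\le e^{\beta+\Lambda}$ for all tests above $t$, with probability tending to one. Then (3) gives $S\le(3/2+e^{\Lambda/2})\|\omega\|\le e^{\beta+2\Lambda}$. All tests above $t$ are passed, so $\hat t\le t$. ∎

## 7 Optimality

**Theorem 4.** *Let $0<s\le r$, and let $H,H'$ be large enough. If $B_n$ is honest over $\Sigma(s,H)$ at level $1-\gamma$ and $w<\max\{\sqrt2\,a,(\sqrt2\,a+b)/2\}$, then*

$$
\liminf_n\ \sup_{f\in\Sigma(s,H)\cap\Sigma(r,H')}\mathbb P_f\big(|B_n|>w\,\sigma_n\log n\big)\ge1-2\gamma .
$$

The idea is as follows, in units of $\sigma_n$ and with $t\approx aL$, $u\approx bL$. Uncertainty within the smoother class forces the band to reach $\sqrt2\,t$ below a natural center in almost every $t$-cell. About $e^{t/2}$ spikes of height $u-t$ can be added without being detected. At one of them the coarse estimation error is about $t$, so the band must reach $u$ above the center there. This costs extra width exactly when $u>\sqrt2\,t$.

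### 7.1 Two priors

Fix $\varepsilon\in(0,1/4)$, on which constants may now depend, and put $\lambda=1-\varepsilon$. The density $f_0(x)=\lambda f_*(x_*+\lambda(x-x_*))$ equals its maximum $M_0=\lambda M$ on a dyadic interval $J\subset(0,1)$. Its Hölder norms do not exceed those of $f_*$.

In this section the unit is $\sigma=\sqrt{M_0/(\pi n)}$. The levels $t$ and $u$ are the largest ones not exceeding $aL-\Lambda$ and $bL-\Lambda$, respectively.

Let $\psi$ be a compactly supported orthonormal wavelet of class $C^{r+2}$ with at least two vanishing moments, and put $\Psi=\sqrt\pi\,k*\psi$. Then $|\Psi(y)|+|\Psi'(y)|\le C(1+|y|)^{-2}$. For $\iota=(j,l)$ write

$$
\psi_\iota(x)=e^{j/2}\psi(e^jx-l),\qquad\Psi_\iota(x)=\Psi(e^jx-l).
$$

Adding $\sqrt{M_0/n}\,\psi_\iota$ to $f$ adds $\Psi_\iota$ to $F^{(1/2)}/\sigma$.

**Lemma 4.** *For levels $i\le j$, summing over all wavelets with level in $(i,j]$ gives*

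$$
\sum_\iota\Psi_\iota(x)\Psi_\iota(x')=\big(\min\{j,\ell(x,x')\}-i\big)_++O(1).
$$

*The same holds if the sum is restricted to wavelets supported in an interval of length at least $ce^{-i}$ whose middle half contains $x$ and $x'$.*

*Proof.* First let $x=x'$. A smooth dyadic partition of unity gives $\sqrt\pi\,k(x-\cdot)=\sum_m\phi_m$ over $m\in(\log2)\mathbb Z$, where $\phi_m=e^{m/2}\phi(e^m(x-\cdot))$ and $\phi\in C_c^\infty(0,\infty)$. The partial sum $\bar\phi=\sum_{i<m\le j}\phi_m$ has $\|\bar\phi\|_2^2=j-i+O(1)$.

Let $\Pi_{m'}$ be the projection on the wavelets of level $m'\in(\log 2)\mathbb Z$. Compact support for $m'\le m$, and a vanishing moment for $m'>m$, give $\|\Pi_{m'}\phi_m\|_2\le Ce^{-|m-m'|/2}$.

Let $D$ be the distance from $m'$ to $\{i,j\}$. For $m'\notin(i,j]$ we get $\|\Pi_{m'}\bar\phi\|_2\le Ce^{-D/2}$. For $m'\in(i,j]$, the functions $\Pi_{m'}\bar\phi$ and $\sum_m\Pi_{m'}\phi_m$ have bounded norms and differ in norm by at most $Ce^{-D/2}$. The squared norm of the latter is $\sum_l\Psi_{(m',l)}(x)^2$. Parseval's identity for $\bar\phi$ now proves the diagonal case.

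Next let $x\ne x'$. A level $m\le\ell(x,x')$ contributes its diagonal value plus $O(e^m|x-x'|)$. A level $m>\ell(x,x')$ contributes $O((e^m|x-x'|)^{-2})$. Both errors have bounded sums.

Finally, the restriction on supports removes $O(e^{-3(m-i)})$ at level $m$. ∎

Let $\mathcal J$ index the wavelets with level in $(0,t]$ and support in $J$. Let $\theta_\iota$, $\iota\in\mathcal J$, be independent with density proportional to $(1-\theta^2/L^6)_+^{2L}$, and put

$$
f_\theta=f_0+\sqrt{M_0/n}\sum_{\iota\in\mathcal J}\theta_\iota\psi_\iota .
$$

Let $\mathbb P_0$ be the joint law of $\theta$ and of a sample from $f_\theta$. Any randomization used by the band is counted as part of the data.

From now on, "cell" means one of the $N\asymp e^t$ $t$-cells in the middle half of $J$. Let $\mathcal X_Q$ be the grid of mesh $e^{-u}/4$ in the middle half of the cell $Q$. For $x\in\mathcal X_Q$ define the *spike*

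$$
\chi_x=\lambda\sqrt{M_0/n}\sum_\iota\Psi_\iota(x)\psi_\iota,
$$

where the sum is over the wavelets with level in $(t,u]$ and support in $Q$.

Under $\mathbb P_1$, each cell independently receives a spike with probability $p=N^{-(1+\varepsilon)/2}$, at a uniform point of its grid. The spikes are independent of $\theta$. If $\chi$ is their sum, the sample is drawn from $f_\theta+\chi$. Under $\mathbb P_0$ we set $\chi=0$.

We have

$$
\|f_\theta-f_0\|_{C^r}\le CL^3n^{-1/2}e^{(r+1/2)t}\to0,\qquad\|\chi\|_{C^s}\le Cn^{-1/2}e^{(s+1/2)u}\to0 .
$$

Both perturbations have integral zero and supremum norm $O(n^{-c})$. So, for large $n$, both priors are supported in $\Sigma(s,H)$, and the first is also supported in $\Sigma(r,H')$.

Put $h=(k*\chi)/\sigma$. At a spike location $x$,

$$
h(x)=\lambda(u-t)+O(1). \tag{9}
$$

Indeed, Lemma 4 gives the contribution of the spike at $x$, and all other spikes together contribute $O(e^{-(j-t)})$ at level $j$.

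**Lemma 5.** *The laws of the data under $\mathbb P_0$ and $\mathbb P_1$ are at total variation distance $o(1)$. For every cell $Q$ and every event $E$ determined by the data,*

$$
\mathbb P_1(E\mid Q\text{ has a spike})\le C\,\mathbb P_0(E)^{1/2}.
$$

*Proof.* Condition on $\theta$. The second moment of the mixture likelihood ratio is

$$
\mathbb E\Big(1+\int\frac{\chi\chi'}{f_\theta}\Big)^n\le\mathbb E\exp\Big(n\int\frac{\chi\chi'}{f_\theta}\Big),
$$

where $\chi'$ is an independent copy of $\chi$. The right side factorizes over the cells.

Since $f_\theta=M_0+O(n^{-c})$ on $J$, Lemma 4 gives, for $x,x'\in\mathcal X_Q$,

$$
n\int\chi_x\chi_{x'}/f_\theta\le\lambda^2\big(\min\{u,\ell(x,x')\}-t\big)+C .
$$

The exponential of this has a bounded average over $x$ and $x'$, because $\lambda<1$. The second moment is thus at most $(1+Cp^2)^N$, which tends to one. This proves the first claim.

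Conditioning on a spike in $Q$ replaces one factor by a constant. The second claim follows by Cauchy–Schwarz and averaging over $\theta$. ∎

### 7.2 The posterior distribution

Put $\hat\theta_\iota=(nM_0)^{-1/2}\sum_m\psi_\iota(X_m)$. Let $\zeta=(\zeta_\iota)_{\iota\in\mathcal J}$ be a standard Gaussian vector independent of everything else. The next lemma holds for all $r\ge s>0$, so we do not need asymptotic equivalence with white noise.

**Lemma 6.** *Let $\phi(z)$ be a function, possibly depending on the data and the spikes, that is 1-Lipschitz in $z$ for the maximum norm and takes values in $[0,1]$. Under both $\mathbb P_0$ and $\mathbb P_1$,*

$$
|\mathbb E\phi(\theta-\hat\theta)-\mathbb E\phi(\zeta)|\le CL^{-2}.
$$

*Proof.* Condition on the data and the spikes, and let $\varpi$ be the posterior density of $\theta$. By approximation we may assume that $\phi$ is smooth. With $(\mathcal T_\tau)$ the Ornstein–Uhlenbeck semigroup, the function $G=-\int_0^\infty(\mathcal T_\tau\phi-\mathbb E_\zeta\phi(\zeta))\,d\tau$ satisfies

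$$
\Delta G-z\cdot\nabla G=\phi-\mathbb E_\zeta\phi(\zeta),\qquad\|\nabla G\|_{\ell^1}\le1 .
$$

The density $\varpi$ is $C^1$ with compact support. Integration by parts shows that $\Delta G+\nabla\log\varpi\cdot\nabla G$, with $G$ evaluated at $\theta-\hat\theta$, has posterior mean zero. The difference in the lemma is therefore at most $\mathbb E\max_\iota|R_\iota|$, where

$$
R_\iota=\partial_\iota\log\varpi(\theta)+\theta_\iota-\hat\theta_\iota .
$$

With $f=f_\theta+\chi$, direct differentiation gives

$$
R_\iota=-\frac{4L\theta_\iota}{L^6-\theta_\iota^2}+\bigg[\frac1{\sqrt{nM_0}}\sum_m\psi_\iota(X_m)\Big(\frac{M_0}{f(X_m)}-1\Big)+\theta_\iota\bigg].
$$

The expectation is under the joint law, so we may now condition on $f$ instead. The spikes are orthogonal to $\psi_\iota$, hence $\sqrt{n/M_0}\int\psi_\iota(M_0-f)=-\theta_\iota$. The bracket is thus a centered sum of independent variables. Its summands and its total variance are $O(n^{-c})$. By Bernstein's inequality, its expected maximum in absolute value is $O(Ln^{-c/2})$.

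The first term is at most $4L^{-2}(1-\theta_\iota^2/L^6)^{-1}$ in absolute value. Moreover,

$$
\mathbb E(1-\theta_\iota^2/L^6)^{-L}=\frac{\int_{-1}^1(1-y^2)^L\,dy}{\int_{-1}^1(1-y^2)^{2L}\,dy}\le C .
$$

Its expected maximum is therefore at most $4L^{-2}(Cn)^{1/L}=O(L^{-2})$. ∎

Let $W=\sum_{\iota\in\mathcal J}\zeta_\iota\Psi_\iota$. By Lemma 4, its covariance on the middle half of $J$ is $\min\{t,\ell(x,x')\}+O(1)$. Put $\eta=\varepsilon^2/16$.

**Lemma 7.** *Let $\mathcal S$ be a deterministic set of grid points, with at most one point in each cell. The following bounds hold with probability tending to one, uniformly in $\mathcal S$.*

1. *If $|\mathcal S|\ge N^{1-\eta}$, then $\max_{\mathcal S}W\ge(\sqrt2-\varepsilon/2)t$.*
2. *If $|\mathcal S|\ge Np/2$ and $\sum_{x\ne x'\in\mathcal S}|x-x'|^{-1}\le L^2(Np)^2$, then $\max_{\mathcal S}W\ge(1-2\varepsilon)t$.*

*Proof.* (1) By (G1), moving the points to the midpoints of their cells changes the expected maximum by $O(\sqrt L)$. For the same reason, the expected maximum over any translate of $\mathcal S$, restricted to the $N$ cells, is at most $\mathbb E\max_{\mathcal S}W+O(\sqrt L)$.

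A translate by a uniform number of cells in $[-N,N]$ contains a given midpoint with probability at least $N^{-\eta}/3$. Hence some $\lceil4N^\eta\log N\rceil$ translates cover all the midpoints. Apply (G4) to the overall maximum and (G2) to the maxima over these translates. This gives

$$
(\sqrt2-o(1))t\le\mathbb E\max_{\mathcal S}W+(\sqrt{2\eta}+o(1))t .
$$

Since $\sqrt{2\eta}<\varepsilon/2$, the claim follows from (G2).

(2) Let $D$ count the points of $\mathcal S$ at which $W\ge\lambda t$. Then $\mathbb ED\ge c|\mathcal S|e^{-\lambda^2t/2}/\sqrt t$. This tends to infinity, because $\lambda^2<1-\varepsilon$.

For $x\ne x'$ and $\kappa=\min\{t,\ell(x,x')\}$,

$$
\mathbb P\big(W(x)+W(x')\ge2\lambda t\big)\le C\exp\Big(-\frac{\lambda^2t^2}{t+\kappa}\Big)\le\frac{Ce^{-\lambda^2t}}{|x-x'|}.
$$

Thus $\mathbb ED^2\le CL^3(\mathbb ED)^2$, and $\mathbb P(\max_{\mathcal S}W\ge\lambda t)\ge cL^{-3}$. By (G2), this forces $\mathbb E\max_{\mathcal S}W\ge\lambda t-O(\sqrt{L\log L})$. A second application of (G2) proves the claim. ∎

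### 7.3 Proof of Theorem 4

Divide the band by $\sigma$ and subtract the center $(k*f_0)/\sigma+\sum_{\mathcal J}\hat\theta_\iota\Psi_\iota$. Call the resulting intervals $[B^-(x),B^+(x)]$. Coverage means that they contain

$$
\sum_{\iota\in\mathcal J}(\theta_\iota-\hat\theta_\iota)\Psi_\iota(x)+h(x).
$$

Let $E$ be an event determined by the data and the spikes. Consider

$$
\phi(z)=1_E\Big(1-\max_x\operatorname{dist}\Big(\sum_\iota z_\iota\Psi_\iota(x)+h(x),\,[B^-(x),B^+(x)]\Big)\Big)_+,
$$

with the maximum over all grid points. This function is $CL$-Lipschitz. By Lemma 6, under either prior,

$$
\mathbb P(E\text{ and coverage})\le\mathbb P\big(E,\ B^--1\le W+h\le B^++1\text{ on the grid}\big)+o(1). \tag{10}
$$

Here $W$ is independent of $E$, $B^\pm$ and $h$.

*First bound.* Call a cell *exposed* if $B^-(x)>-(\sqrt2-\varepsilon)t$ at one of its grid points. Let $E^-$ be the event that at least $N^{1-\eta}$ cells are exposed. Define $E^+$ in the same way from the condition $B^+(x)<(\sqrt2-\varepsilon)t$.

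Under $\mathbb P_0$ we have $h=0$. By (10) and Lemma 7(1), applied to $-W$ and to $W$, the probability that $E^-\cup E^+$ occurs and the band covers is $o(1)$. Honesty gives

$$
\mathbb P_0(E^-\cup E^+)\le\gamma+o(1). \tag{11}
$$

Outside $E^-\cup E^+$, some cell satisfies neither condition. Hence

$$
\mathbb P_0\big(|B_n|\ge(\sqrt2-\varepsilon)t\sigma\big)\ge1-\gamma-o(1). \tag{12}
$$

*Second bound.* We may assume $r>s$, since otherwise the first bound is the larger. Let $\mathcal N$ be the event

$$
B^+-B^-\le(\sqrt2+1-4\varepsilon)t+\lambda(u-t)\quad\text{on the grid}.
$$

Under $\mathbb P_1$, the number of spikes is $(1+o_{\mathbb P}(1))Np$. By Lemma 5 and Cauchy–Schwarz, the expected number of spikes in exposed cells, counted only outside $E^-$, is at most

$$
Cp\sum_Q\mathbb P_0\big(Q\text{ exposed},\,(E^-)^c\big)^{1/2}\le CpN^{1-\eta/2}=o(Np).
$$

The sum of $|x-x'|^{-1}$ over pairs of distinct spike locations has expectation at most $CL(Np)^2$. So outside $E^-$, and up to an event of probability $o(1)$, the set $\mathcal S$ of spike locations in unexposed cells satisfies the hypotheses of Lemma 7(2).

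On $\mathcal N$, every $x\in\mathcal S$ has

$$
B^+(x)\le(1-3\varepsilon)t+\lambda(u-t).
$$

On the other hand, when $\mathcal S$ satisfies those hypotheses, (9) and Lemma 7(2) give

$$
\max_{\mathcal S}(W+h)\ge(1-2\varepsilon)t+\lambda(u-t)-O(1)
$$

with conditional probability tending to one. By (10), the probability that $\mathcal N\setminus E^-$ occurs and the band covers is $o(1)$. Honesty therefore gives $\mathbb P_1(\mathcal N\setminus E^-)\le\gamma+o(1)$. With Lemma 5 and (11),

$$
\mathbb P_0(\mathcal N)\le\mathbb P_0(E^-)+\mathbb P_1(\mathcal N\setminus E^-)+o(1)\le2\gamma+o(1). \tag{13}
$$

The law $\mathbb P_0$ is a mixture over $\Sigma(s,H)\cap\Sigma(r,H')$. Also $t\sim aL$, $u\sim bL$ and $\sigma=\sqrt\lambda\,\sigma_n$. Taking $\varepsilon$ small in (12) and (13) proves the theorem. ∎

*Proof of Theorem 1.* Theorems 2 and 3 give the upper bounds, and Theorem 4 gives the lower bounds because $1-2\gamma>0$. Finally, $(\sqrt2\,a+b)/2>\sqrt2\,a$ holds exactly when $b>\sqrt2\,a$. ∎

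## 8 Conclusion

At the order $1/2$, where the variance series of Borla and Protopopescu begins to diverge, honest confidence bands can adapt without shape, self-similarity or separation assumptions. Requiring coverage at smoothness $s$ costs nothing, to first order, at smoothness $r$ precisely when $2r+1\le\sqrt2\,(2s+1)$. We also found the exact cost up to $2r+1=2(2s+1)$.

For larger $r$ we have only the two bounds of Theorem 1, and the exact constant remains open. The results are asymptotic and assume that $M$ is known. The margins in Definition 3 were chosen for the proofs, and would need calibration before use at moderate sample sizes.
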